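\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pa}{\mathfrak{P}}
\newcommand{\Da}{\mathfrak{D}}
\newcommand{\Fi}{\mathcal{F}}
\newcommand{\F}{\mathbf{f}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Covering Numeric Plans by Multi-Valued Partial Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-valued partial order plans (MvPOPs) were proposed as a way to write down numeric plans briefly and with little commitment. We ask how much of the set of all plans they can express. Fix an integer addition planning problem with $k$ actions and a multi-set of $N\ge2$ action occurrences, and suppose that a fraction $p>0$ of its orderings are plans. We will show that $(N/p)^C$ valid MvPOPs cover all but a $1/N$ share of these plans, where $C$ depends only on $k$. Each of them has at most $C\sqrt{N\ln(N/p)}$ ordered copies. We will also give an algorithm that deorders a uniformly random plan and, with high probability, returns a valid MvPOP admitting a fraction $(p/N)^C$ of all orderings. Finally, we will prove that already with three actions a polynomial loss is unavoidable and the size bound is tight, and that the result fails if preconditions may test divisibility.
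\end{abstract}

\section{Introduction}
An agent that executes a plan rarely controls the order of all its steps. Deliveries reach a warehouse early or late, and a student takes a course when a seat becomes free. Partial order plans are useful in such scenarios because every order compatible with them works. Some working orders, however, will not be compatible with the chosen partial order, and the agent loses these options.

With numeric preconditions, there is reason to expect a large loss. A condition like ``the stock is between $10$ and $20$'' refers to a sum, and it does not matter which of many earlier steps contributed to that sum. A partial order can only say that particular steps come before other particular steps. Moreover, numeric plans tend to repeat a few actions many times, so a partial order with one node per step is long. \citet{hl23} introduced \textit{multi-valued partial order plans} (MvPOPs) to address the second difficulty. One node of an MvPOP, called an \textit{ordered copy}, stands for many occurrences of an action. They describe the representation as both compact and least committing, which suggests a quantitative question: \textit{How many MvPOPs, and of what size, does it take to express almost all plans of a numeric problem?}

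We will study this question for integer addition planning (IAP), where effects add constants and preconditions are intervals. Fix how often each of the $k$ actions is used, let $N\ge2$ be the plan length, and let $p>0$ be the fraction of orderings that are plans. Listing the plans one by one can take exponentially many MvPOPs, even if $p=1/2$. Our main result is that
\[
(N/p)^C\ \text{ valid MvPOPs, each with at most }\ C\sqrt{N\ln(N/p)}\ \text{ ordered copies,}
\]
cover all but a $1/N$ share of the plans. The constant $C$ depends only on $k$, and not on the number of registers or the numbers in the effects and preconditions. It is polynomial in $k$ if each register is changed by a bounded number of actions. The MvPOPs can even be taken from a family that is chosen knowing only the action counts and $p$. Thus, for fixed $k$, whenever an inverse polynomial fraction of the orderings work, a single MvPOP of size $O(\sqrt{N\ln N})$ captures an inverse polynomial share of them. Our constants are large, and the result is informative only when $C\ln(N/p)$ is small compared to $N$.

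\textbf{Paper outline:} Section 3 defines plans, MvPOPs, and their density. Section 4 replaces orderings by random schedules. Section 5 presents a deordering algorithm, and Section 6 shows that it seldom needs to look at a plan in detail. We derive the covering theorem in Section 7 and prove four limits on improving it in Section 8.

\section{Related Work}
IAP and MvPOPs are due to \citet{hl23,hl24}, who ask how many ordered copies are needed for \textit{some} solution to exist. This is a question about plan existence, which is undecidable in general \citep{h02}. We use their definitions but none of their complexity results, and we count how many solutions an MvPOP represents.

\citet{b98} formalized deordering and reordering and showed that optimizing them is NP-hard. \citet{mbm16} minimize ordering constraints with MaxSAT. \citet{scb16} take the number of linearizations as the measure of flexibility, as we do, and optimize proxies for it. Deordering has also been studied for metric temporal plans \citep{dk03} and numeric plans \citep{st15}, and \citet{i26} give a recent empirical comparison of methods. \citet{m02} computes the exact range of a resource over all executions of a flexible plan. We are not aware of earlier work that bounds the number of linearizations of a numeric partial order plan from below in terms of the number of all plans.

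On the mathematical side, our theorem resembles the polynomial regularity lemma for semialgebraic relations \citep{fps16}. The exponent in that lemma grows with the arity of the relation, which would be $N$ here. Several of our tools are standard. Representing orders by random times underlies the order polytope \citep{s86}. Revealing these times by repeated bisection is familiar from empirical processes \citep{kmt75}, and Lemma~\ref{lem:moment} is a chaining argument. The three shifted grids come from dyadic harmonic analysis \citep{ln19}. The principle behind Section 6, that solutions which nearly fail in many places are rare, has a Boolean counterpart in the satisfiability coding lemma \citep{ppz99}.

\section{Plans, Partial Orders, and Density}
\begin{definition}
An \textit{IAP} has a set $A$ of $k$ actions, a finite set $R$ of registers, effects $\sigma:A\times R\to\Z$, an initial situation $S_0:R\to\Z$, and a goal $g\notin A$. The precondition of an action, or of $g$, confines each register to a possibly unbounded interval. Applying $a$ adds $\sigma(a,x)$ to each register $x$. The \textit{degree} of the IAP is the least $\Delta\ge1$ such that every register is changed by at most $\Delta$ actions.
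\end{definition}
Notice that $\Delta\le k$. After each action $b$ has been applied $y_b$ times, register $x$ holds $S_0(x)+\sum_b y_b\sigma(b,x)$. Hence, every finite bound in the precondition of $a$ is an inequality
\[
\varphi(y)=\varphi_0+\sum_{b\in A}\varphi_by_b\ \ge\ 0
\]
in which at most $\Delta$ actions have $\varphi_b\ne0$. We call $y\in\Z^A$ \textit{forbidden for $a$} if it fails one of these inequalities.

\begin{definition}
A \textit{budget} is a vector $\nu\in\N^A$ of \textit{length} $N=\sum_a\nu_a\ge2$. An \textit{ordering} is an action list with exactly $\nu_a$ occurrences of each $a$. It is a \textit{plan} if every action is applicable in its turn and $g$ is applicable at the end. The \textit{density} of a set of orderings is its cardinality divided by the number of all orderings. We write $p$ for the density of the set of plans.
\end{definition}
Whether $g$ is applicable at the end depends only on $\nu$, so the goal will play no further role.

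\begin{definition}[\citealp{hl23}]
Consider a multi-set of actions, whose elements are called \textit{ordered copies}, together with $g$. An \textit{MvPOP} is a square matrix $\Pa$ over $\N$ indexed by these elements, such that $\Pa[c',c]>0$ implies $\Pa[c,c']=0$ and $\Pa[c',c'']\ge\Pa[c,c'']$ for all $c''$. Every copy $c$ has a \textit{multiplicity} $\Pa[g,c]\ge1$. A \textit{linearization} is a list of copies in which each $c$ occurs $\Pa[g,c]$ times, and at least $\Pa[c',c]$ times before the first occurrence of each $c'$.
\end{definition}
Replacing each copy by its action turns the linearizations into a set $\lin(\Pa)$ of orderings with a common budget. The density of $\Pa$ is that of $\lin(\Pa)$, and its \textit{size} is the number of its ordered copies. We call $\Pa$ \textit{valid} if all members of $\lin(\Pa)$ are plans.

The linearizations are the linear extensions of an ordinary partial order on the $N$ occurrences. In this order, the occurrences of one copy form a chain, and occurrence number $\Pa[c',c]$ of $c$ precedes the first occurrence of $c'$. Conversely, every ordinary partial order plan is an MvPOP of size $N$.

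\subsection{An Elevator Example}
We will illustrate the definitions with a simplified version of the elevator of \citet{hl23}.
\begin{example}\label{ex}
There is one register $\F$, the floor, which is initially $0$. The moves $u$ and $d$ add $1$ and $-1$ to $\F$ and have no preconditions. The action $e$ lets a passenger enter. It requires $\F=0$ and has no effect. If each action is used once, four of the six orderings are plans. The MvPOP
\begin{center}\small
\begin{tabular}{c||c|c|c|c}
$\Pa$ & $g$ & $u$ & $d$ & $e$\\ \hline\hline
$g$ & $0$ & $1$ & $1$ & $1$\\ \hline
$u$ & $0$ & $0$ & $0$ & $1$\\ \hline
$d$ & $0$ & $0$ & $0$ & $1$\\ \hline
$e$ & $0$ & $0$ & $0$ & $0$
\end{tabular}
\end{center}
covers $[e,u,d]$ and $[e,d,u]$. A second one is needed for $[u,d,e]$ and $[d,u,e]$.
\end{example}

\section{Random Schedules}
Fix a budget $\nu$ and number its $N$ occurrences. A \textit{schedule} assigns distinct irrational times in $(0,1)$ to them. It is \textit{valid} if sorting the occurrences by time gives a plan. In a \textit{random schedule}, the times are independent and uniform. The resulting ordering is then uniform and independent of the set of times used.

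We describe a schedule by the numbers $X_b(t)$ of occurrences of $b$ strictly before time $t$. An occurrence of $a$ at time $\tau$ is applicable exactly when $X(\tau)$ is not forbidden for $a$.

\begin{definition}
For an interval $I=[t_0,t_1]\subseteq[0,1]$, let $m_b(I)=X_b(t_1)-X_b(t_0)$. The \textit{chord} $X^I$ is the affine function that agrees with $X$ at $t_0$ and $t_1$. The \textit{deviation} $D(I)$ is the least $D\ge0$ such that
\[
|X_b(t)-X_b^I(t)|\le D\sqrt{m_b(I)}\qquad\text{for all }b\in A,\ t\in I.
\]
\end{definition}

We will use four \textit{grids}. At level $j\ge0$, the \textit{dyadic} grid has the points $2^{-j}\Z$, and the three \textit{shifted} grids have the points $r+3\cdot2^{-j}\Z$ for $r\in\{0,1,2\}$. A \textit{cell} of level $j$ is an interval between consecutive points of that level which lies in $[0,1]$. Its two halves are cells of level $j+1$. If a dyadic cell $I$ contains neither $0$ nor $1$, we call it \textit{inner}, and its \textit{window} $3I$ is the union of $I$ and its two neighbors. Since $r2^j$ takes all residues modulo $3$, each window is a cell of exactly one shifted grid.

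For a fixed grid, let $\Fi_j$ record, for each occurrence, between which consecutive points of level $j$ it lies. Given $\Fi_j$, the times are independent, and those in a cell of level $j$ are uniform in that cell. A random set of cells is \textit{adapted} if $\Fi_j$ determines its members of level $j$, for every $j$.

The following constants depend only on $k$:
\[
\lambda=\sqrt{\ln 3k},\qquad K=64(2\lambda+3),\qquad H=\lceil 8K\rceil+3072,
\]
and $M$ is the least power of $4$ with $M\ge(50H)^2$. Notice that $M=O(\ln 2k)$.

\begin{lemma}\label{lem:moment}
For every adapted set $S$ of cells of bounded level in one grid,
\[
\E\exp\Big(\sum_{I\in S}\frac{D(I)-K}{64}\Big)\le1.
\]
\end{lemma}
\begin{proof}
Define $z(I)$ like $D(I)$, but with $t$ restricted to the midpoint of $I$. If $I',I''$ are the halves of $I$, we claim that
\begin{equation}\label{eq:contract}
D(I)\le\tfrac34\max\{D(I'),D(I'')\}+16z(I).
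\end{equation}
Fix $b$ and let $m=m_b(I)$. If $z(I)>\sqrt m/16$, then $|X_b-X_b^I|\le m\le16z(I)\sqrt m$ on $I$. Otherwise, each half contains at most $m/2+z(I)\sqrt m\le9m/16$ occurrences of $b$, and its chord differs from $X_b^I$ by at most $z(I)\sqrt m$. In both cases we obtain the bound required for (\ref{eq:contract}).

Let $z_i(I)$ be the maximum of $z$ over the $2^i$ cells that are $i$ levels below $I$. Since $D\le\sqrt N$ on every cell, iterating (\ref{eq:contract}) gives $D(I)/64\le\sum_{i\ge0}w_iz_i(I)$ with $w_i=\frac14(\frac34)^i$. We have $\sum_iw_i=1$ and $\sum_iw_i(2\lambda+i)=K/64$. By convexity of the exponential, it suffices to prove for each $i$ that
\begin{equation}\label{eq:level}
\E\exp\Big(\sum_{I\in S}\big(z_i(I)-2\lambda-i\big)\Big)\le1.
\end{equation}
Let $I$ have level $j$. Given $\Fi_{j+i}$, the variable $z_i(I)$ is a maximum of at most $k2^i$ variables of the form $|\mathrm{Bin}(m,\frac12)-m/2|/\sqrt m$. Jensen's inequality and Hoeffding's lemma give
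\[
\E\big[\eu^{z_i(I)}\mid\Fi_{j+i}\big]\le\E\big[\eu^{\lambda z_i(I)}\mid\Fi_{j+i}\big]^{1/\lambda}\le\big(k2^i\cdot2\eu^{\lambda^2/8}\big)^{1/\lambda}\le\eu^{2\lambda+i}.
\]
These variables are conditionally independent for different cells of level $j$. Moreover, $\Fi_{j+i}$ determines which of these cells are in $S$, as well as all terms of (\ref{eq:level}) from levels less than $j$. Taking conditional expectations one level at a time, starting with the finest, proves (\ref{eq:level}).
\end{proof}

A \textit{tree} is a finite set $T$ of dyadic cells that contains every dyadic cell containing one of its members. Bisecting all members of $T$ divides $[0,1]$ into $|T|+1$ cells, the \textit{leaves} of $T$.

\begin{lemma}\label{lem:trees}
Let $s>0$. With probability at least $1-\eu^{-s}$, every tree $T$ satisfies
\[
\sum_{I\in T}D(I)+\sum_{\text{inner }I\in T}D(3I)\ \le\ \frac H4\,(|T|+s).
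\]
\end{lemma}
\begin{proof}
There are at most $4^n$ trees with $n\ge1$ members. For each of them, the intervals in the two sums form four deterministic sets of cells, one per grid, with at most $2n$ members in total. By Lemma~\ref{lem:moment} and Markov's inequality, the sum of $D-K$ over one such set exceeds $64(3n+s)$ with probability at most $\eu^{-3n-s}$. The total failure probability is at most $4\eu^{-s}\sum_{n\ge1}(4/\eu^3)^n<\eu^{-s}$. If no failure occurs, the left side is at most $2Kn+256(3n+s)\le H(n+s)/4$.
\end{proof}

\section{Deordering by Bisection}
The idea of our algorithm is to surround a valid schedule with a tube in which all schedules are valid. The tube is wide where the preconditions allow it and narrow elsewhere. We describe it by rounded numbers, so that many schedules share the same tube.

\begin{definition}
Let $I=[t_0,t_1]$ be a dyadic cell, $b\in A$, and $m=m_b(I)$. Let $q\in\{1,2,4,\dots\}$ be least with $q\ge\sqrt m$. The \textit{unit} $\rho$ is $1$ if $q\le\sqrt M$, and $q$ otherwise. The \textit{label} of $(I,b)$ is
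\[
(q,x^-,x^+),\qquad x^-=\rho\lfloor X_b(t_0)/\rho\rfloor,\quad x^+=\rho\lceil X_b(t_1)/\rho\rceil.
\]
Let $\ell$ be the affine function with $\ell(t_0)=x^-$ and $\ell(t_1)=x^+$. Divide $I$ into $q$ equal \textit{pieces}. The \textit{band} of $b$ on the piece $[t',t'']$ is the set of integers in
\[
[x^-,x^+]\ \cap\ \big[\ell(t')-(H+1)q,\ \ell(t'')+(H+1)q\big].
\]
For irrational $t\in I$, the \textit{box} $B(I,t)\subseteq\Z^A$ is the product of the bands of all actions at time $t$.
\end{definition}
Notice that no rounding takes place if $m\le M$. In general, $|\ell-X_b^I|\le q$ on $I$, and $q<2\sqrt m$ if $m\ge1$.

\begin{lemma}\label{lem:band}
If $D(I)\le H$, then $X_b$ lies in the band of $b$ throughout each of its pieces. Moreover, every $y\in B(I,t)$ satisfies $|y_b-X_b(t)|\le(4H+10)\sqrt{m_b(I)}$ for all $b$.
\end{lemma}
\begin{proof}
On $I$, we have $x^-\le X_b\le x^+$ and $|X_b-\ell|\le(H+1)q$, which gives the first claim. If $m=0$, the band has only one element. Otherwise, $\ell$ grows by at most $(m+2q)/q\le3q$ on a piece. Thus $|y_b-\ell(t)|\le(H+4)q$, and $|y_b-X_b(t)|\le(2H+5)q\le(4H+10)\sqrt m$.
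\end{proof}

\begin{definition}
A dyadic cell $I$ is \textit{unsafe} if there are an irrational $t\in I$, an action $a$, and a vector $y$ forbidden for $a$ such that both $y$ and $y+\mathbf 1_a$ lie in $B(I,t)$. Here $\mathbf 1_a$ is the unit vector of $a$. Otherwise, $I$ is \textit{safe}.
\end{definition}

\textit{In Example \ref{ex}, a cell without an occurrence of $e$ is safe, because the band of $e$ has a single element. A cell that contains both $e$ and a move is unsafe, because its boxes allow $e$ on two different floors.}

\subsection{From Tubes to MvPOPs}
Let $T$ be a tree whose leaves all have deviation at most $H$. For an action $b$, consider all its pieces $[t',t'']$ in all leaves. For $1\le i\le\nu_b$, define a release time and a deadline:
\begin{align*}
\alpha_{b,i}&=\max\big(\{0\}\cup\{t'':\text{all elements of the band on }[t',t'']\text{ are}<i\}\big),\\
\beta_{b,i}&=\min\big(\{1\}\cup\{t':\text{all elements of the band on }[t',t'']\text{ are}\ge i\}\big).
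\end{align*}
By Lemma~\ref{lem:band}, the $i$-th earliest occurrence of $b$ in $X$ lies in $(\alpha_{b,i},\beta_{b,i})$. All indices $i$ of the same action with the same pair $(\alpha,\beta)$ form one ordered copy $c$, whose multiplicity is their number. We set $\Pa[c',c]=\Pa[g,c]$ if $\beta_c\le\alpha_{c'}$, and let all remaining entries be $0$. Since $\alpha_c<\beta_c$ for every copy, this is an MvPOP. We denote it by $\Pa(X,T)$. It depends only on $\nu$, $T$, and the labels of the leaves.

\begin{lemma}\label{lem:mvpop}
The ordering of $X$ belongs to $\lin(\Pa(X,T))$, and $\Pa(X,T)$ has size at most $7\sqrt{k(|T|+1)N}$. If $X$ is valid and all leaves are safe, then $\Pa(X,T)$ is valid.
\end{lemma}
\begin{proof}
The first claim holds because $X$ meets all release times and deadlines.

Let $n=k(|T|+1)$. By the Cauchy--Schwarz inequality, the total number of pieces is at most $\sum_{I,b}(1+2\sqrt{m_b(I)})\le n+2\sqrt{nN}$, where $I$ ranges over the leaves. Both $\alpha_{b,i}$ and $\beta_{b,i}$ are nondecreasing in $i$, so an action with $j$ pieces has at most $2j+1$ copies. The size is therefore at most $\min\{N,3n+4\sqrt{nN}\}\le7\sqrt{nN}$.

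Now let $[c_1,\dots,c_N]$ be a linearization. For $i\le j$ we have $\alpha_{c_i}<\beta_{c_j}$, since otherwise all occurrences of $c_j$ would precede the first one of $c_i$. Give the $j$-th entry the time $\max_{i\le j}\alpha_{c_i}+j\eta$ for a sufficiently small irrational $\eta>0$. This defines a schedule $Y$ with the given ordering that meets all release times and deadlines. If the band of $b$ on $[t',t'']$ is $\{i_0,\dots,i_1\}$, then $Y_b(t')\ge i_0$ and $Y_b(t'')\le i_1$. Thus $Y(t)\in B(I,t)$ in every leaf $I$. If $Y$ applies $a$ at time $\tau\in I$, then $Y(\tau)$ and $Y(\tau)+\mathbf 1_a$ both lie in $B(I,\tau)$, because the box is constant near $\tau$. As $I$ is safe, this occurrence is applicable.
\end{proof}

\begin{algorithm}[ht]
\caption{Deordering by Bisection}\label{alg}
\KwIn{An IAP and a plan of length $N$.}
\KwOut{A valid MvPOP that has the plan as a linearization.}
Draw $N$ independent uniform times in $(0,1)$ and assign them to the plan in increasing order, giving a schedule $X$\;
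$T\leftarrow\emptyset$\;
\While{some leaf $I$ of $T$ is unsafe or has $D(I)>H$}{$T\leftarrow T\cup\{I\}$\;}
\Return $\Pa(X,T)$\;
\end{algorithm}

We write $T(X)$ for the final tree of Algorithm~\ref{alg}. A cell with at most one occurrence is never bisected. Indeed, its deviation is at most $1$, and its boxes contain only the values of $X$ at its two ends, so it is safe because $X$ is valid. Hence the algorithm terminates, and for every input plan the expected size of $T(X)$ is at most $\sum_j\min\{N,N^22^{-j}\}=O(N\ln N)$. A cell has $O(k\sqrt N)$ different boxes, and testing safety amounts to minimizing affine functions over boxes. The expected number of arithmetic operations is thus polynomial in $N$ and the size of the IAP.

\section{Risky Windows}
In this section, we show that few valid schedules have a large tree. The reason is that near an unsafe cell, a schedule typically runs a risk of failing that is bounded below independently of $N$. We fix an IAP of degree at most $\Delta$.

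\begin{definition}
Let $W=3I=[w_0,w_1]$ be a window. An action $b$ is \textit{rare} in $W$ if $m_b(W)\le M$, and \textit{frequent} otherwise. We call $W$ \textit{risky} if there are $t\in I$, an action $a$, and a vector $y\in\Z^A$ forbidden for $a$ such that
\begin{align*}
|y_b-X_b^W(t)|&\le(5H+10)\sqrt{m_b(W)}&&\text{for all frequent }b,\\
X_b(w_0)\le y_b&\le X_b(w_1)-(\mathbf 1_a)_b&&\text{for all rare }b.
\end{align*}
\end{definition}
Notice that $a$ must occur in $W$, and that being risky depends only on $W$, $X(w_0)$, and $X(w_1)$.

\begin{lemma}\label{lem:unsafe}
If an inner cell $I$ is unsafe and $D(I),D(3I)\le H$, then $3I$ is risky.
\end{lemma}
\begin{proof}
Take $t,a,y$ from the definition of an unsafe cell. For frequent $b$, combine Lemma~\ref{lem:band} with $D(3I)\le H$. For rare $b$, we have $m_b(I)\le M$, so the label of $(I,b)$ is not rounded. The $b$-th coordinates of $y$ and $y+\mathbf 1_a$ therefore lie between the values of $X_b$ at the ends of $I$.
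\end{proof}

Windows are nested, so many of them might owe their risk to the same occurrence. The next lemma lets us treat them separately, by showing that the risk of a window takes effect within a bounded number of levels. Let $\delta=8^{-\Delta M}/16$, and let $L$ be the least integer with $2^L\ge8\Delta M\cdot8^{\Delta M}$.

\begin{lemma}\label{lem:hazard}
Fix a shifted grid and condition on $\Fi_j$. For each risky window $W$ of level $j$, there are an event $E_W$ and a random cell $J_W\subseteq W$ of level $j+L$ such that:
\begin{itemize}
\item both are determined by the cells of level $j+L$ in which the occurrences of $W$ lie;
\item $E_W$ has conditional probability at least $\delta$;
\item if $E_W$ occurs and $X$ is valid, then $D(J_W)\ge K+64$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $t,a,y$ as in the definition of a risky window, and an inequality $\varphi$ of $a$ with $\varphi(y)<0$. We make these choices as a function of $\Fi_j$. Let $A'=\{b:\varphi_b\ne0\}$, so $|A'|\le\Delta$. Rescale time so that $W=[0,1]$ and $t\in[\frac13,\frac23]$. Write $m_b=m_b(W)$, and let $x$ be the value of $X$ at the left end of $W$. Put $v=\sum\varphi_bm_b$, summed over the frequent $b$. Let $U=[\frac34,\frac78]$ if $v\le0$, and $U=[\frac18,\frac14]$ otherwise. Then
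\begin{equation}\label{eq:drift}
v\,(\tau-t)\le0\qquad\text{for all }\tau\in U.
\end{equation}

\textit{The event.} Among the occurrences of $a$ in $W$, call the one with the smallest number the \textit{pivot}. Its time $\tau$ is uniform in $W$. Let $J=J_W$ be the cell of level $j+L$ that contains $\tau$, and let $\theta$ be the left end of $J$. Apart from the pivot, $W$ contains $m_b'=m_b-(\mathbf 1_a)_b$ occurrences of $b$. Suppose that $Y_b$ of them lie before $J$ and $Z_b$ lie in $J$. The event $E_W$ says that $J\subseteq U$ and that all $b\in A'$ satisfy:
\begin{enumerate}
\item[(i)] $x_b+Y_b=y_b$, if $b$ is rare;
\item[(ii)] $\sgn(\varphi_b)(Y_b-\theta m_b')\le-6H\sqrt{m_b'}$, if $b$ is frequent;
\item[(iii)] $|Z_b-2^{-L}m_b'|\le\frac12\sqrt{m_b/M}$.
\end{enumerate}

\textit{Its probability.} We have $J\subseteq U$ with probability $1/8$. Condition on such a $J$. Then $\theta\in[\frac18,\frac78]$, and the $Y_b\sim\mathrm{Bin}(m_b',\theta)$ are independent. For rare $b$, we have $0\le y_b-x_b\le m_b'\le M$, so (i) has probability at least $8^{-M}$.

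For frequent $b$, write $m=m_b'\ge M$. The standard Stirling estimate, together with the bound $(\xi-\theta)^2/(\theta(1-\theta))$ for the binary relative entropy of $\xi$ with respect to $\theta$, gives
\[
\Pr[Y_b=i]\ge(2m)^{-1/2}\exp\big(-10(i-\theta m)^2/m\big)\qquad(0\le i\le m).
\]
On either side of $\theta m$, at least $\sqrt m-1$ integers have a distance between $6H\sqrt m$ and $(6H+1)\sqrt m$ from it. They lie in $[0,m]$ because $(6H+1)\sqrt m\le m/8$. Thus (ii) has probability at least $\frac12\eu^{-10(6H+1)^2}\ge8^{-M}$.

By Chebyshev's inequality, (iii) fails for some $b\in A'$ with probability at most $4\Delta M2^{-L}\le\frac128^{-\Delta M}$. Altogether, $E_W$ has probability at least $\frac18\cdot\frac128^{-\Delta M}=\delta$.

\textit{Its consequence.} Suppose that $E_W$ occurs and $D(J)<K+64$. We will show that the pivot is not applicable. For rare $b\in A'$, condition (iii) and $2^{-L}\le1/(4M)$ give $Z_b\le3/4$. So $Z_b=0$, and $X_b(\tau)=y_b$ by (i).

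For frequent $b\in A'$, let $h=\sqrt{m_b/M}>1$. By (iii), we have $|m_b(J)-2^{-L}m_b|\le h/2+1\le2h$, and therefore $m_b(J)\le h^2/4+2h\le4h^2$. Comparing $X_b$ with its chord on $J$ gives
\[
|X_b(\tau)-X_b(\theta)-m_b(\tau-\theta)|\le2hD(J)+2h\le\sqrt{m_b},
\]
because $\sqrt M\ge2(K+65)$. Since $X_b(\theta)=x_b+Y_b$, condition (ii) gives
\[
\sgn(\varphi_b)\big(X_b(\theta)-x_b-m_b\theta\big)\le1-6H(\sqrt{m_b}-1)\le-(5H+11)\sqrt{m_b}.
\]
Combining these two bounds with the choice of $y$, we get
\[
\sgn(\varphi_b)\big(X_b(\tau)-x_b-m_b\tau\big)\le-(5H+10)\sqrt{m_b}\le\sgn(\varphi_b)\big(y_b-x_b-m_bt\big).
\]
Hence $\varphi_b(X_b(\tau)-y_b)\le\varphi_bm_b(\tau-t)$. Summing over $A'$ and using (\ref{eq:drift}) yields $\varphi(X(\tau))\le\varphi(y)+v(\tau-t)<0$. So $X$ is not valid.
\end{proof}

\begin{lemma}\label{lem:risky}
There is $C_0=(2k)^{O(\Delta)}$ such that, for $s\ge1$, the probability that $X$ is valid and has more than $C_0s$ risky windows is at most $\eu^{-s}$.
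\end{lemma}
\begin{proof}
Divide the windows into $3L$ classes according to their grid and their level modulo $L$. Put $s'=s+\ln6L$. Fix a class, and consider only its windows up to some finite level. Let $n$ be the number of risky windows among them, and $n'$ the number of those for which $E_W$ occurs.

The cells $J_W$ for which $E_W$ occurs are distinct and form an adapted set. If $X$ is valid, all of them have deviation at least $K+64$. Lemma~\ref{lem:moment} and Markov's inequality give
\[
\Pr[X\text{ is valid and }n'\ge s']\le\eu^{-s'}.
\]
Given $\Fi_j$, the events $E_W$ of level $j$ are independent, and those of earlier levels in the class are determined. The indicator $\chi_W$ of $E_W$ satisfies $\E[\eu^{-\chi_W}\mid\Fi_j]\le1-(1-1/\eu)\delta\le\eu^{-\delta/2}$. Taking conditional expectations level by level gives $\E\exp(\delta n/2-n')\le1$, and so
\[
\Pr[n\ge4s'/\delta\text{ and }n'<s']\le\eu^{-s'}.
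\]
Thus $X$ is valid with $n\ge4s'/\delta$ with probability at most $2\eu^{-s'}$. By monotone convergence, this remains true without the bound on the level. A union bound over the classes proves the claim with $C_0=12L(1+\ln6L)/\delta$. Since $M=O(\ln2k)$, this is $(2k)^{O(\Delta)}$.
\end{proof}

We define the \textit{weight} of a tree $T$ under a schedule $X$ as $|T|+\sum_{I\in T}D(I)$.

\begin{lemma}\label{lem:weight}
There is $C_1=(2k)^{O(\Delta)}$ such that, for $s\ge\max\{1,\ln N\}$, the probability that $X$ is valid and $T(X)$ has weight more than $C_1s$ is at most $3\eu^{-s}$.
\end{lemma}
\begin{proof}
Exclude the exceptional events of Lemmata~\ref{lem:trees} and~\ref{lem:risky}. Also exclude the event that some time lies within $\eu^{-s}/(2N)$ of $0$ or $1$, which has probability at most $\eu^{-s}$. Let $X$ be valid and $T=T(X)$.

Every cell of $T$ contains an occurrence. So those that are not inner are longer than $\eu^{-2s}/2$, and there are at most $10s$ of them. By Lemma~\ref{lem:trees}, at most $(|T|+s)/4$ inner cells of $T$ have $D(I)>H$ or $D(3I)>H$. All remaining cells of $T$ are unsafe and have a risky window by Lemma~\ref{lem:unsafe}. Therefore
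\[
|T|\le10s+(|T|+s)/4+C_0s,
\]
which gives $|T|\le(2C_0+14)s$. Finally, Lemma~\ref{lem:trees} bounds $\sum_{I\in T}D(I)$ by $H(|T|+s)/4$.
\end{proof}

\section{The Covering Theorem}
For an integer $n\ge1$, let $\Da_n$ be the set of all MvPOPs $\Pa(X,T)$, where $X$ is any schedule for the budget $\nu$ and $T$ is a tree of weight at most $n$ whose leaves have deviation at most $H$. Notice that this definition does not refer to effects or preconditions. The purpose of rounding the labels was to make the next bound independent of $N$.

\begin{lemma}\label{lem:count}
$|\Da_n|\le2^{O(nk\ln M)}$.
\end{lemma}
\begin{proof}
For $I\in T$, put $\kappa_I=\lfloor D(I)\rfloor+1$, so that $\sum_I\kappa_I\le n$. There are at most $\sum_i4^i\binom ni=5^n$ choices for $T$ together with these numbers. The labels of $[0,1]$ are determined by $\nu$. We count the other labels from the top down.

Suppose that we know the label $(q,x^-,x^+)$ of $(I,b)$ and $\kappa=\kappa_I$. Let $m=m_b(I)$, and let $m',q',\rho'$ be the corresponding values for one half of $I$. We claim that
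\[
q\ \ge\ q'\ \ge\ \rho'\ \ge\ \frac{q}{8\kappa\sqrt M}.
\]
Only the last inequality needs proof. If $\sqrt m<4\kappa$, then $q\le8\kappa$, and it follows from $\rho'\ge1$. Otherwise, $m'\ge m/2-\kappa\sqrt m\ge m/4$, so $q'\ge q/2$, and it follows from $\rho'\ge q'/\sqrt M$.

Thus there are at most $1+\log_2(8\kappa\sqrt M)$ choices for $q'$, and $q'$ determines $\rho'$. At each end of the half, $X_b$ is within $(\kappa+1)q\le2\kappa q$ of the known function $\ell$. Each of the two rounded values therefore has at most $4\kappa q/\rho'+2\le32\kappa^2\sqrt M+2$ possibilities. For both halves and all actions together, this makes $2^{O(\kappa k\ln M)}$ choices. Multiplying over $I\in T$ proves the lemma.
\end{proof}

\begin{theorem}[Covering]\label{th:cover}
For all $k,\Delta\ge1$ there is $C=(2k)^{O(\Delta)}$ with the following property. For every budget of length $N$ over $k$ actions and every $\varepsilon\in(0,1]$, there is a family $\Da$ of MvPOPs with this budget such that:
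\begin{itemize}
\item $\Da$ has at most $(N/\varepsilon)^C$ members, each of size at most $C\sqrt{N\ln(N/\varepsilon)}$;
\item for every IAP of degree at most $\Delta$ over these actions, the plans that are not linearizations of any valid member of $\Da$ have density at most $\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $s=\ln(3N/\varepsilon)\le3\ln(N/\varepsilon)$ and $\Da=\Da_{\lceil C_1s\rceil}$. The first claim follows from Lemmata~\ref{lem:count} and~\ref{lem:mvpop}. For any IAP of degree at most $\Delta$, Lemma~\ref{lem:weight} gives
\begin{equation}\label{eq:miss}
\Pr\big[X\text{ is valid and }\Pa(X,T(X))\notin\Da\big]\le3\eu^{-s}\le\varepsilon.
\end{equation}
For valid $X$, the MvPOP $\Pa(X,T(X))$ is valid and covers the ordering of $X$, by Lemma~\ref{lem:mvpop}. So the event in (\ref{eq:miss}) occurs whenever the ordering of $X$ is a plan that no valid member covers. This ordering is uniform, which proves the second claim.
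\end{proof}

\begin{corollary}\label{cor}
There is $C=(2k)^{O(\Delta)}$ such that the following holds for every IAP with $k$ actions and degree at most $\Delta$, and every budget of length $N$ whose plans have density $p>0$.
\begin{enumerate}
\item All but a $1/N$ share of the plans are covered by at most $(N/p)^C$ valid MvPOPs of size at most $C\sqrt{N\ln(N/p)}$.
\item On a uniformly random plan, Algorithm~\ref{alg} returns, with probability at least $1-1/N$, a valid MvPOP of size at most $C\sqrt{N\ln(N/p)}$ and density at least $(p/N)^C$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:cover} with $\varepsilon=p/(2N)$. Since $N/\varepsilon\le(N/p)^3$, the first claim follows after enlarging $C$.

On a uniformly random plan, the algorithm sees a random schedule conditioned on being valid. By (\ref{eq:miss}), its output lies outside $\Da$ with probability at most $\varepsilon/p$. An MvPOP can be returned only if it covers the input. Hence, members of $\Da$ with density below $\varepsilon/|\Da|$ are returned with total probability at most $\varepsilon/p$. With probability at least $1-2\varepsilon/p=1-1/N$, the output is thus a member of $\Da$ with density at least $\varepsilon/|\Da|$. This gives the second claim after enlarging $C$ again.
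\end{proof}

For fixed $k$, a uniformly random plan can be drawn in expected time polynomial in $N$ and the size of the IAP, by counting paths through the at most $(N+1)^k$ vectors of action counts. No valid partial order has density above $p$. So for fixed $k$, we obtain a randomized algorithm that minimizes $\ln(1/\text{density})$ over all valid partial orders with a given budget, up to a constant factor and an additive term $O(\ln N)$.

\section{Limits of Covering}
\subsection{The Loss in Density}
Let us first show that a single partial order cannot always capture a $1/\mathrm{poly}(N)$ share of the plans, whatever its size.

\begin{theorem}\label{th:loss}
In Example~\ref{ex}, let $u$ and $d$ be used $n\ge1$ times each, and let $e$ be used $2r+1$ times. Then $0<p\le N/\binom{n+r}r$, and every valid MvPOP has density at most $N^3p^2$. In particular, covering half of the plans takes at least $1/(2N^3p)$ valid MvPOPs.
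\end{theorem}
\begin{proof}
Suppose that an occurrence of $e$ is incomparable to a move in a valid MvPOP. Then they are adjacent in some linearization, and exchanging them gives another linearization. This changes the floor at $e$, which is impossible. So the $e$'s occupy the same positions in all linearizations, and the density is at most $1/B$ for $B=\binom N{2r+1}$.

A plan consists of $2r+2$ balanced lists of moves, separated by $e$'s. The number of plans is therefore the coefficient of $z^n$ in $(1-4z)^{-(r+1)}$, which is $4^nQ$ for $Q=\binom{n+r}r$. There are $\binom{2n}nB$ orderings, so $Q/B\le p\le NQ/B$. The usual entropy bounds and Vandermonde's identity give $Q^2\le\binom{2n+2r}{2r}\le N^2Q^2$, and hence $Q^2\le B\le N^3Q^2$. It follows that $p\le N/Q$ and $p^2\ge Q^2/B^2\ge1/(N^3B)$.
\end{proof}

\subsection{The Number of Ordered Copies}
Next, we show that the size bound is tight, even for problems that have a solution with three ordered copies. A search for the fewest ordered copies can therefore miss all flexible solutions.

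\begin{theorem}\label{th:size}
There is $\gamma>0$ such that, for $N=3n$ and $\ln N\le s\le N$, some IAP with three actions, each used $n$ times, has these properties:
\begin{itemize}
\item it has a valid MvPOP of size $3$, and $p\ge\eu^{-O(s)}$;
\item every valid MvPOP of size at most $\gamma\sqrt{Ns}$ has density at most $(N+1)^2(5/6)^N$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $w=\lceil\sqrt{N/s}\,\rceil$. The actions are $a,b,c$, and two registers hold the differences $y_b-y_c$ and $y_a-y_b$ of their counts. Action $a$ requires $|y_b-y_c|\le w$, action $c$ requires $|y_a-y_b|\le w$, and there are no other preconditions. The list $a^nb^nc^n$ is a plan, and it is the only linearization of an MvPOP of size $3$.

Let $p'$ be the probability that $|X_a-X_b|\le w$ at all times in a random schedule. Given the times of $b$, this event and its analogue for $c$ are independent and equally likely. So $p\ge p'^2$ by Jensen's inequality. Moreover, $4^np'$ is at least the number of closed walks of length $2n$ from an end of a path with $w+1$ vertices. Keeping only the largest eigenvalue in the spectral formula for this number gives
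\[
p'\ge\frac2{w+2}\,\sin^2\!\Big(\frac\pi{w+2}\Big)\cos^{2n}\!\Big(\frac\pi{w+2}\Big)\ge\eu^{-O(\ln N+N/w^2)}=\eu^{-O(s)}.
\]

Now take a linearization of a valid MvPOP of size $m\le\gamma\sqrt{Ns}$. The first occurrence of each copy opens a possibly empty \textit{gap}, which extends to the next first occurrence or to the end. Permuting the entries within a gap gives another linearization. A gap that contains an $a$ thus contains at most $2w$ occurrences of $b$, because this $a$ may be placed directly before or directly after all of them.

Mark these $b$'s and all first occurrences. There are at most $(2w+1)m\le6\gamma N$ marks. For each mark, record its position, its action, and whether the gap that it opens or lies in contains an $a$. This leaves two possible actions at each unmarked position. The number of orderings covered is therefore at most
\[
2^N\sum_{i\le6\gamma N}\binom Ni6^i\le(5/2)^N
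\]
if $\gamma$ is small enough. There are at least $3^N/(N+1)^2$ orderings in total.
\end{proof}
Thus, for $s=o(N)$, density $(p/N)^{O(1)}$ requires $\Omega(\sqrt{N\ln(N/p)})$ ordered copies in these problems.

\subsection{The Validity Test}
\citet[Theorem 1]{hl23} give linear inequalities that are sufficient for validity. For a lower bound of a copy $c$, their test credits only the helpful occurrences that are ordered before $c$, and it charges all harmful occurrences that may precede an occurrence of $c$. Our theorem uses validity itself, and it would be false with this test in its place.

\begin{theorem}\label{th:test}
In Example~\ref{ex}, let $e$ require $\F\ge0$ instead. Let $u$ and $d$ be used $r^3$ times each and $e$ be used $r\ge2$ times. Then $p\ge1/N$, but every MvPOP that passes the linear test has density at most $3\eu^{-r/32}$.
\end{theorem}
\begin{proof}
Let $n=r^3$. The floor never becomes negative in a fraction $1/(n+1)$ of the orderings, which bounds $p$.

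For a copy $c$ of $e$, let $\theta_c$ be the sum of $\Pa[c,c']$ over all copies $c'$ of $u$. If the test succeeds, then the counts satisfy $y_d\le\theta_c\le y_u$ at each occurrence of $c$ in each linearization. Put $h=r^2/4$. By the reflection principle, the fraction of lists of moves in which $|\F|$ ever exceeds $h$ is at most $2\eu^{-h^2/(2n)}=2\eu^{-r/32}$. In any other list of moves, an occurrence of $c$ must be inserted after between $2\theta_c-h$ and $2\theta_c+h$ moves. This leaves at most $r^2$ positions for it. So at most $r^{2r}$ of the $\binom{2n+r}r\ge(2r^2)^r$ ways to insert the $e$'s are covered. The density is at most $2\eu^{-r/32}+2^{-r}$.
\end{proof}

\subsection{The Form of the Preconditions}
Finally, the covering theorem depends on preconditions being conjunctions of inequalities.

\begin{theorem}\label{th:mod}
In Example~\ref{ex}, let $e$ require instead that $\F$ is not divisible by $2r$. Let $u$ be used $8r^3-1$ times, $e$ be used $r\ge1$ times, and $d$ not at all. Then $p\ge1/2$, but every valid MvPOP has density at most $(4r)^{-r}$.
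\end{theorem}
\begin{proof}
In a random schedule, the floor at a given occurrence of $e$ is uniform in $\{0,\dots,8r^3-1\}$. Each occurrence fails with probability $1/(2r)$, so $p\ge1/2$.

Any two linear extensions of a partial order are connected by exchanges of adjacent incomparable elements. Hence, the floors at which a given occurrence of $e$ can take place form an interval of integers. In a valid MvPOP, this interval has fewer than $2r$ elements. The floors at the $e$'s determine the ordering, so at most $(2r)^r$ of the $\binom{8r^3-1+r}r\ge(8r^2)^r$ orderings are covered.
\end{proof}

\section{Conclusion}
Table~\ref{tab} collects our bounds on the density of a single valid MvPOP.
\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|c|c|c|}
\hline
Setting & Plans & Best MvPOP & Source\\ \hline
Every IAP, size $\le C\sqrt{N\ln(N/p)}$ & $p>0$ & $\ge(p/N)^C$ & Cor.~\ref{cor}\\ \hline
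Some IAPs, any size & $p>0$ & $\le N^3p^2$ & Th.~\ref{th:loss}\\ \hline
Some IAPs, size $\le\gamma\sqrt{Ns}$ & $p\ge\eu^{-O(s)}$ & $\le\eu^{-\Omega(N)}$ & Th.~\ref{th:size}\\ \hline
Some IAPs, linear test & $p\ge1/N$ & $\le\eu^{-\Omega(N^{1/3})}$ & Th.~\ref{th:test}\\ \hline
Some problems with divisibility & $p\ge1/2$ & $\le\eu^{-\Omega(N^{1/3})}$ & Th.~\ref{th:mod}\\ \hline
\end{tabular}
\caption{Density of the plans and of the best valid MvPOP. Here $C=(2k)^{O(\Delta)}$ and $\ln N\le s\le N$. The last four rows use at most three actions.}
\label{tab}
\end{table}

For a fixed number of actions, the plans with a given budget are, up to density $\varepsilon$, a union of $\mathrm{poly}(N/\varepsilon)$ partial orders. This holds for every IAP, although IAP as a formalism can simulate arbitrary computations. MvPOPs write each of these partial orders with $O(\sqrt{N\ln(N/\varepsilon)})$ ordered copies. In this sense they are both compact and weakly committing. The most compact MvPOP, however, can be exponentially less flexible than the best one.

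\section{Future Work}
We do not know whether the exponent $C$ can be made polynomial in $k$ for unbounded degree. It cannot be independent of $k$. Suppose that $3j$ different actions each increment a register once, and that one further action, also used once, requires a value in $[j,2j]$. Then $p\ge1/3$, but a valid partial order must put $j$ fixed actions before that action and $j$ fixed actions after it. Its density is at most $2^{-j}$, so $C=\Omega(k/\ln k)$. It also remains open whether the guarantee of Corollary~\ref{cor} can be achieved efficiently when $k$ is part of the input and the degree is bounded, given an arbitrary plan in place of a uniformly random one.

\end{document}
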